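# Private Black-Box Evaluation in High Dimensions: A Sharper Evaluator and a Quadratic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A private black-box evaluator receives a dataset $S$ and oracle access to a function $f$ with values in a finite set $\mathcal Y\subseteq\mathbb R^d$. It must be differentially private for every $f$, and it must output a point in the convex hull of the values that $f$ takes after at most $\lambda$ deletions from $S$. Afzali, Ashtiani and Smith achieve $\lambda=\tilde O(d^{2.5}8^{\log^*|\mathcal Y|}\log(1/\delta)/\varepsilon)$. We give an evaluator that never fails and has
$$\lambda=O\Big(2^{\log^*|\mathcal Y|}\cdot\frac{d^{2.5}\sqrt{\log(1/\delta)}+d^2\log(1/\delta)}{\varepsilon}\Big).$$

We also prove that $\lambda=\Omega(d^2\log(1/\delta)/\varepsilon)$ is necessary whenever $\delta\le(\varepsilon/8d)^2$. If moreover $\delta\le d^{-d}$, a refined form of our upper bound matches this up to a constant factor over a wide range of domain sizes. It follows that the factor $d$ lost in the reduction from evaluation to private quasi-concave optimization is unavoidable. Finally, the ambient dimension in our upper bound can be replaced by a bound on the dimension of the nearby values of $f$.

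## 1 Introduction

Differential privacy [DMNS06] limits how much the output of an algorithm can depend on one record. The usual way to release a statistic $f(S)$ privately starts from a bound on the sensitivity of $f$. When $f$ is a program supplied by an analyst, the curator has no such bound and can only run the program on subsets of the data.

Linder, Raskhodnikova, Smith and Steinke [LRSS25] showed that this access suffices when $f$ is real-valued. Afzali, Ashtiani and Smith [AAS26] introduced the vector-valued problem:

> Given $S$ and oracle access to an arbitrary $f$ with values in a finite set $\mathcal Y\subseteq\mathbb R^d$, privately output a convex combination of the vectors $f(S')$, where $S'$ ranges over the datasets obtained from $S$ by at most $\lambda$ deletions.

The *deletion depth* $\lambda$ controls both the accuracy and the number of oracle calls. It may not depend on the size of $S$ or of the input universe.

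Write $\ell=\ln(1/\delta)$. With its hidden factors restored, the approximate-DP bound of [AAS26] for failure probability $\beta$ is
$$\lambda=O\Big(\frac{d^{2.5}\,8^{\log^*|\mathcal Y|}\log^*|\mathcal Y|\,\sqrt{\ell}}{\varepsilon}\,\log\frac{d\log^*|\mathcal Y|}{\beta\delta}\Big).\tag{1.1}$$
The best dependence on $d$ in a published lower bound that we know of is $\Omega(d\ell/\varepsilon)$, which follows from [BMNS19]. We improve both sides.

### 1.1 Our contributions and techniques

**Theorem 1.1 (Informal version of Theorem 2.2).** *There is an $(\varepsilon,\delta)$-DP black-box evaluator with failure probability zero and $\lambda=O\big(2^{\log^*|\mathcal Y|}d^2(\sqrt{d\ell}+\ell)/\varepsilon\big)$.*

For all parameter values, this improves (1.1) by a factor of $\Omega\big(4^{\log^*|\mathcal Y|}\min\{\ell,\sqrt{d\ell}\}\big)$.

We keep the reduction of [AAS26] to private quasi-concave optimization (QCO) and replace the optimizer. Their optimizer pays for $\delta$ inside each private selection step, and again when it composes the coordinates. Ours is a deterministic procedure guided by numerical queries whose noise is always bounded. The answers then certify that the intervals it selects are identical on neighboring datasets. Selection is therefore free, and $\delta$ is paid for once.

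**Theorem 1.2 (Informal version of Theorem 2.3 and Corollary 2.4).** *If $\delta\le(\varepsilon/8d)^2$, then every $(\varepsilon,\delta)$-DP evaluator needs $\lambda=\Omega(d^2\ell/\varepsilon)$ on some domain of size at most $\delta^{-2d^3}$. If also $\delta\le d^{-d}$, then the optimal depth is $\Theta(d^2\ell/\varepsilon)$ for domain sizes from $\delta^{-2d^3}$ to $2^{2^{1/\delta}}$.*

The proof first shows that an evaluator can privately select points from convex sets placed on the vertices of any graph, provided that the sets on each small connected subgraph intersect. We then use a graph of complete flags of subspaces, in which a step changes one subspace of the flag. Each flag imposes one linear equation. A connected set of flags needs $\Omega(d^2)$ members before its equations become inconsistent, yet no private selection satisfies the equations.

In the range where our bounds match, QCO has error $O(d\ell/\varepsilon)$. Evaluation and QCO were shown in [AAS26] to be equivalent up to a factor $d$, and this factor is thus necessary (Corollary 5.3).

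*Low-dimensional outputs.* If the nearby values of $f$ lie in an unknown $k$-dimensional affine subspace, then $k$ can replace $d$ in Theorem 1.1. Privacy does not depend on this promise (Theorem 6.1).

*Affine hulls.* If the output only has to lie in the affine hull of the nearby values, then the optimal depth is $\Theta(d^2\ell/\varepsilon)$ for every $\delta\le(\varepsilon/8d)^2$.

*What we do not prove.* For convex hulls and $\ell\ll d$, a gap of $\sqrt{d/\ell}$ remains, in addition to the iterated-logarithm factor. In particular, for inverse-polynomial $\delta$ our upper bound still has exponent $2.5$ in $d$. We do not determine the joint dependence on $d$ and $|\mathcal Y|$ for larger domains, and we do not address pure differential privacy.

### 1.2 Related work

Evaluators based on deletions were developed for monotone functions in [FDY22] and for arbitrary real-valued functions in [LRSS25]. The depth function, its analysis through Helly's theorem, and the noisy cutoff in Section 4 are taken from [AAS26].

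Recursion on the scale of a good interval originates with [BNS13]. The one-dimensional problem we solve is a form of the generalized interior point problem of [BDRS18]. Cohen et al. [CLNSS23] showed that $\tilde\Theta(2^{\log^*|\mathcal Y|})$ is the right domain dependence for one-dimensional QCO, so the base $2$ is not new in itself. Fixing one coordinate at a time is due to [BMNS19]; see also [KMST20]. Better domain dependence is known for geometric objectives with additional structure [NTY26, KT26]. Releasing an object whose stability has been certified is the propose-test-release idea of [DL09].

Dagan and Kur [DK22] answer $k$ adaptive queries with error $O(\sqrt{k\ell}/\varepsilon)$ on every run, provided that $\ell\le k/\mathrm{polylog}\,k$. Ghazi, Kumar and Manurangsi [GKM21] cover smaller $\delta$, for nonadaptive queries and expected error. We need adaptivity and a sure guarantee for all $\delta$, so we prove a variant in Lemma A.2. Its hidden shared offset resembles the noisy threshold of the sparse vector technique [DR14].

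For $d=1$, [LRSS25] prove a lower bound of $\Omega(\ell/\varepsilon)$ on large domains. Beimel et al. [BMNS19] show that privately finding a point in the convex hull of the data needs $\Omega(d\ell/\varepsilon)$ records. This transfers to evaluators by letting $f$ return one of its input points. The last step of our lower bound is a packing argument in the style of [HT10]. Private linear algebra on datasets of vectors is studied in [KMMST24].

**Paper organization.** Section 2 gives the definitions and main results. Section 3 presents the optimizer, and Section 4 turns it into an evaluator. Section 5 describes the lower bound, and Section 6 gives applications. Omitted proofs appear in the appendices.

## 2 Private black-box evaluation in high dimensions

Let $[k]=\{1,\dots,k\}$, and let $\mathcal U^*$ be the set of finite multisets over a universe $\mathcal U$. Two datasets are *neighbors* if one arises from the other by deleting a record. A real-valued function of the dataset has *sensitivity 1* if its values on neighbors differ by at most $1$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in B]\le e^\varepsilon\Pr[\mathcal A(S')\in B]+\delta$ for all neighbors $S,S'$ and all events $B$.

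We write $\mathrm{CH}$ for convex hull and $\mathrm{aff}$ for affine hull, and we set $N^\downarrow_\lambda(S)=\{S'\subseteq S:|S\setminus S'|\le\lambda\}$.

**Definition 2.1 (Black-box evaluator [AAS26]).** Let $\mathcal Y\subseteq\mathbb R^d$ be public, finite and nonempty. An $(\varepsilon,\delta)$-DP $(\lambda,\beta)$-*evaluator* is an oracle algorithm $\mathcal A$ such that, for every $f:\mathcal U^*\to\mathcal Y$:

- $\mathcal A(f,\cdot)$ is $(\varepsilon,\delta)$-DP;
- on input $S$, it queries $f$ only on $N^\downarrow_\lambda(S)$;
- for every $S$, its output lies in $\mathrm{CH}(f(N^\downarrow_\lambda(S)))$ with probability at least $1-\beta$.

Let $\mathrm{Tow}(0)=1$, $\mathrm{Tow}(j+1)=2^{\mathrm{Tow}(j)}$ and $\log^*x=\min\{j:x\le\mathrm{Tow}(j)\}$. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and
$$\ell=\ln\frac1\delta,\qquad R=\frac{\sqrt{d\ell}+\ell}{\varepsilon},\qquad H=\max\big\{0,\ \log^*|\mathcal Y|-\log^*\lceil\ell/d\rceil\big\}.$$
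Asymptotic notation hides only absolute constants.

**Theorem 2.2 (Approximate-DP evaluator).** *For every $\mathcal U$ and every finite $\mathcal Y\subseteq\mathbb R^d$, there is an $(\varepsilon,\delta)$-DP $(\lambda,0)$-evaluator with $\lambda=O(2^Hd^2R)$.*

**Theorem 2.3 (Lower bound).** *Let $\delta\le(\varepsilon/8d)^2$, and let $\mathcal U$ be infinite or sufficiently large. There is a domain $\mathcal Y\subseteq\mathbb R^d$ with $|\mathcal Y|\le\delta^{-2d^3}$ on which every $(\varepsilon,\delta)$-DP $(\lambda,\beta)$-evaluator with $\beta<3/4$ has*
$$\lambda>\frac{d(d+1)\,\ell}{16\,\varepsilon}.$$
*This holds even if the evaluator may query every subset of $S$ and only has to output a point of $\mathrm{aff}(f(N^\downarrow_\lambda(S)))$.*

**Corollary 2.4 (Optimal depth).** *Let $\delta\le\min\{d^{-d},(\varepsilon/8d)^2\}$, $\beta\in[0,1/2]$ and $\delta^{-2d^3}\le N\le2^{2^{1/\delta}}$. The least $\lambda$ for which $(\varepsilon,\delta)$-DP $(\lambda,\beta)$-evaluators exist for all universes and all $\mathcal Y\subseteq\mathbb R^d$ with $|\mathcal Y|\le N$ is $\Theta(d^2\ell/\varepsilon)$.*

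*Proof.* The lower bound is Theorem 2.3. The assumptions give $\ell\ge\max\{4,d\ln d\}\ge d$, so $R\le2\ell/\varepsilon$. If $d\le\sqrt\ell$, then $\ell/d\ge\sqrt\ell$. Otherwise $\ell/d\ge\ln d\ge\frac12\ln\ell$. In both cases $\log^*\lceil\ell/d\rceil\ge\log^*(1/\delta)-O(1)$, so $H=O(1)$. Now apply Theorem 2.2. ∎

## 3 Private quasi-concave optimization without failure

We work with quality functions defined on all of $\mathrm{CH}(\mathcal Y)$.

**Definition 3.1 (Polyhedral quality function).** Let $\mathcal P(\mathcal Y)$ be the family of nonempty intersections of one or more convex hulls of subsets of $\mathcal Y$. A function $Q:\mathcal U^*\times\mathrm{CH}(\mathcal Y)\to\mathbb R$ is *polyhedral* if every nonempty set $\{y:Q(S,y)\ge t\}$ belongs to $\mathcal P(\mathcal Y)$.

We have $|\mathcal P(\mathcal Y)|\le2^{2^{|\mathcal Y|}}$. If $Q$ is polyhedral, then $Q(S,\cdot)$ is quasi-concave and takes finitely many values. The canonical extension of a discrete quasi-concave function, used in [AAS26], is polyhedral because its superlevel sets in $\mathrm{CH}(\mathcal Y)$ are convex hulls of subsets of $\mathcal Y$. The next theorem therefore covers their QCO problem.

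**Theorem 3.2.** *Let $Q$ be polyhedral, and let $Q(\cdot,y)$ have sensitivity 1 for every $y$. There is an $(\varepsilon,\delta)$-DP algorithm that, on input $S$, evaluates only $Q(S,\cdot)$ and always returns $\hat y\in\mathrm{CH}(\mathcal Y)$ with*
$$Q(S,\hat y)\ge\max_yQ(S,y)-\Delta,\qquad\text{where }\Delta=O(2^HdR).$$

The algorithm fixes the coordinates one at a time, each by a recursive search. A level of the recursion replaces the domain size by its logarithm, asks three queries, and roughly doubles the error. The recursion ends in a binary search with $\lceil\ell/d\rceil$ steps. Appendix B gives the construction and the proof.

## 4 Black-box evaluation using QCO

**Definition 4.1 (CDI depth [AAS26]).** For $f:\mathcal U^*\to\mathcal Y$ and an integer $h\ge1$, let
$$\mathrm{CDI}_h(S)=\mathrm{CH}\{f(S'):S'\subseteq S,\ |S'|\ge h\},$$
$$\mathrm{depth}_h(S,y)=\min\{|D|:D\subseteq S,\ y\notin\mathrm{CDI}_h(S\setminus D)\}.$$

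We use the following facts from [AAS26]. Their short proofs are recalled in Appendix C.

**Lemma 4.2.** *The function $\mathrm{depth}_h$ is polyhedral and has sensitivity 1. If $|S|\ge h$ and $\mathrm{CDI}_h(S)$ has dimension at most $k$, then $\max_y\mathrm{depth}_h(S,y)>(|S|-h)/(k+1)$.*

**Algorithm 1 (Black-box evaluator).**

1. Let $\Delta$ be the error in Theorem 3.2 for parameters $(\varepsilon/2,\delta/2)$. Set $\kappa=\lceil(d+1)\Delta\rceil$ and $r_0=128\ln(4/\delta)/\varepsilon$.
2. Use Lemma A.2 with one query to obtain an $(\varepsilon/2,\delta/2)$-DP estimate $\tilde n$ that is always within $r_0$ of $|S|$.
3. Set $h=\lfloor\tilde n-r_0\rfloor-\kappa$. If $h\le0$, return $f(\emptyset)$.
4. Otherwise, run the algorithm of Theorem 3.2 on $\mathrm{depth}_h$ with parameters $(\varepsilon/2,\delta/2)$, and return its output.

*Proof of Theorem 2.2.* Privacy follows from basic adaptive composition [DR14].

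Put $\lambda=\kappa+\lceil2r_0\rceil+1$. Halving $\delta$ does not increase $H$ and at most doubles $\ell$, so $\lambda=O(2^Hd^2R)$. On every run,
$$\kappa\le|S|-h\le\lambda.$$
If $h\le0$, then $\emptyset\in N^\downarrow_\lambda(S)$, so both the oracle call and the output are valid.

If $h\ge1$, then computing $\mathrm{depth}_h(S,\cdot)$ needs $f$ only on subsets of size at least $h$. These lie in $N^\downarrow_\lambda(S)$. By Lemma 4.2 and Theorem 3.2, the output has depth greater than $\kappa/(d+1)-\Delta\ge0$. It therefore lies in $\mathrm{CDI}_h(S)\subseteq\mathrm{CH}(f(N^\downarrow_\lambda(S)))$. ∎

## 5 Separation of private black-box evaluation and QCO

The lower bound has two ingredients. The first turns an evaluator into a selection rule on an arbitrary graph. The dataset is the edge set of the graph, and deleting an edge prevents the oracle from distinguishing its endpoints. These datasets can be very large, which Definition 2.1 permits.

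**Lemma 5.1 (From evaluators to graphs).** *Let each vertex $v$ of a finite graph with edge set $E\subseteq\mathcal U$ carry a closed convex set $K(v)\subseteq\mathbb R^d$. Suppose that the sets on every connected subgraph with at most $\lambda$ edges have a common point in $\mathcal Y$. Then an $(\varepsilon,\delta)$-DP $(\lambda,\beta)$-evaluator yields distributions $\mu_v$ on $\mathbb R^d$ such that:*

1. *$\mu_v(K(v))\ge1-\beta$ for every vertex $v$;*
2. *if a path of length $T$ joins $v$ and $w$, then $\mu_v(B)\le e^{2\varepsilon T}\big(\mu_w(B)+\delta/\varepsilon\big)$ for every event $B$.*

*The evaluator may be allowed to query all subsets of its input. If every $K(v)$ is an affine subspace, then an affine-hull guarantee suffices.*

The second ingredient is a graph on which linear equations accumulate slowly. Fix an integer $p\ge2$. Let $V$ be the set of ordered bases $z=(z_1,\dots,z_{d+1})$ of $\mathbb R^{d+1}$ of the form
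$$z_i=e_i+\sum_{j<i}c_{ij}e_j,\qquad c_{ij}\in[p^{\,i-1}].$$
For $i\in[d]$, the *$i$-line* through $z$ consists of all members of $V$ obtained from $z$ by adding an integer multiple of $z_i$ to $z_{i+1}$. For each $i$, the $i$-lines partition $V$. Call two bases *adjacent* if they lie on a common line.

**Lemma 5.2 (Slow growth of rank).** *If $C\subseteq V$ is connected under adjacency and $|C|\le\binom{d+1}2$, then the vectors $\{z_{d+1}:z\in C\}$ do not span $\mathbb R^{d+1}$.*

We assign to $z$ the equation $\langle z_{d+1},y\rangle=0$. For any nonzero solution $y$, there is an index $i$ with $\langle z_i,y\rangle\ne0$ and $\langle z_{i+1},y\rangle=0$. Such a solution identifies $z$ within its $i$-line. Privacy forbids this, even after adjacencies are stretched into paths of length $\Theta(\ell/\varepsilon)$. Appendix D proves both lemmas and Theorem 2.3.

**Corollary 5.3 (The factor $d$ is necessary).** *Under the assumptions of Corollary 2.4, private QCO has error $O(d\ell/\varepsilon)$ on every domain of size at most $2^{2^N}$. Evaluation needs depth $\Omega(d^2\ell/\varepsilon)$ on some domain of size at most $N$.*

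*Proof.* As in Corollary 2.4, $H=O(1)$ and $R=O(\ell/\varepsilon)$. Apply Theorems 3.2 and 2.3. ∎

## 6 Instantiations

### 6.1 Affine hulls and low-dimensional outputs

A black box may output long vectors that vary in only a few directions under deletions. The evaluator does not need to know these directions.

**Theorem 6.1.** *Let $1\le k\le d$. For each guarantee below, there is an algorithm that is $(\varepsilon,\delta)$-DP for every $f$ and queries $f$ only on $N^\downarrow_\lambda(S)$. It meets the guarantee on every run whenever $\dim\mathrm{aff}(f(N^\downarrow_\lambda(S)))\le k$.*

1. *The output lies in $\mathrm{aff}(f(N^\downarrow_\lambda(S)))$, with $\lambda=O(k^2(\ell+\log k)/\varepsilon)$.*
2. *The output lies in $\mathrm{CH}(f(N^\downarrow_\lambda(S)))$, with $\lambda$ as in Theorem 2.2 after replacing $d$ by $k$ throughout.*

The proof is in Appendix E. For $k=d$ the promise always holds. Part 1 and Theorem 2.3 then show that the worst-case depth for the affine-hull guarantee is $\Theta(d^2\ell/\varepsilon)$ for every $\delta\le(\varepsilon/8d)^2$.

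### 6.2 Private center points

For $S\in\mathcal Y^*$, the Tukey depth $\mathrm{TD}(S,y)$ is the least number of deletions after which $y$ lies outside the convex hull of the remaining points [BMNS19]. It is polyhedral and has sensitivity 1, so Theorem 3.2 applies.

**Corollary 6.2.** *There is an $(\varepsilon,\delta)$-DP algorithm whose output always satisfies $\mathrm{TD}(S,\hat y)\ge\max_y\mathrm{TD}(S,y)-O(2^HdR)$.*

### 6.3 User-level private optimization

As in [AAS26], regard all the data of one user as a single record, and let $f$ be a non-private optimizer. A quasi-concave function is at least as large at a convex combination as at the worst of the combined points. Theorem 2.2 therefore gives the following.

**Corollary 6.3.** *Algorithm 1 is user-level $(\varepsilon,\delta)$-DP. With $\lambda=O(2^Hd^2R)$, on every run and for every quasi-concave $Q(S,\cdot)$,*
$$Q(S,\hat y)\ge\min_{S'\in N^\downarrow_\lambda(S)}Q(S,f(S')).$$

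Convex losses are covered by negating them.

## AI Disclosure

This paper, including its proofs, was written by an AI system and has not been refereed.

## Appendix A. Privacy tool-box

**Definition A.1 (Stable procedure).** Fix tolerances $r_1,\dots,r_k$. A *procedure* is a deterministic algorithm that reads a dataset $S$, adaptively issues sensitivity-1 queries $q_1,\dots,q_k:\mathcal U^*\to\mathbb R$, receives answers $a_1,\dots,a_k$, and returns an output.

An answer sequence $a$ is *accurate for $S$* if the run on $(S,a)$ satisfies $|a_i-q_i(S)|\le r_i$ for all $i$. The procedure is *stable* if, whenever $a$ is accurate for $S$ and $S'$ is a neighbor of $S$, the runs on $(S,a)$ and $(S',a)$ issue the same queries and return the same output.

**Lemma A.2 (Bounded noise).** *Let $L=\ln(2/\delta)$. Suppose that*
$$r_i\ge\frac{24L}\varepsilon\ \text{ for all }i,\qquad\sum_ir_i^{-2}\le\frac{\varepsilon^2}{4096L}.$$
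*Then there is a randomized way to answer queries that is always accurate and makes the output of every stable procedure $(\varepsilon,\delta)$-DP.*

*Proof.* Put $\rho_i=r_i/2$ and $J=\lceil2L/\varepsilon\rceil$, so that $J\le\rho_i$. Draw one hidden offset $G\in\{0,\dots,J\}$ with probabilities $w_j\propto e^{-\varepsilon j/2}$. Given $G$, answer query $i$ with $q_i(S)$ plus independent noise of density $\phi_{\rho_i+G}$, where
$$\phi_\rho(z)=\frac3{2\rho^3}(\rho-|z|)_+^2 .$$
The noise has magnitude at most $\rho_i+J\le r_i$, so the answers are accurate.

*One query.* Fix $\rho\ge12L/\varepsilon$ and $|s|\le1$, and draw $z\sim\phi_\rho$. Let $u=\rho-|z|$ and $v=1+|z|-|z+s|\in[0,2]$. The variable $u$ has density $3u^2/\rho^3$ on $(0,\rho]$, so $\mathbb Eu^{-1}=3/(2\rho)$ and $\mathbb Eu^{-2}=3/\rho^2$. Define
$$X=\ln\frac{\phi_\rho(z)}{\phi_{\rho+1}(z+s)}=3\ln\Big(1+\frac1\rho\Big)-2\ln\Big(1+\frac vu\Big).$$
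Then $-4/u\le X\le3/\rho$. In particular $|X|\le4/u$, and hence $\mathbb EX^2\le48/\rho^2$.

The inequality $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ gives
$$\mathbb EX\le\frac3\rho-2\,\mathbb E\frac vu+\mathbb E\frac{v^2}{u^2}\le2\,\mathbb E\frac{|z+s|-|z|}u+\frac{12}{\rho^2}.$$
By the symmetry of $z$, the last expectation equals $\mathbb E[(|s|-|z|)_+/u]$. This is at most $3/(2\rho^2)$, because $\phi_\rho(z)/u\le3/(2\rho^2)$ and $\int(|s|-|z|)_+\,dz\le1$. Thus $\mathbb EX\le15/\rho^2$.

Let $t=4L/\varepsilon\ge1$. Then $tX\le1$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb Ee^{tX}\le\exp(63t^2/\rho^2).\tag{A.1}$$

*All queries.* Fix neighbors $S,S'$. Let $P_j$ and $P'_j$ be the laws of the answer sequence on $S$ and on $S'$, given $G=j$. Fix $j<J$.

A sequence drawn from $P_j$ is accurate for $S$, so by stability it produces the same queries on $S'$. The log-ratio of the densities of $P_j$ and $P'_{j+1}$ at this sequence is therefore a sum $\sum_iX_i$. Given the earlier answers, $X_i$ has the form above with $\rho=\rho_i+j$ and $s=q_i(S)-q_i(S')$. Applying (A.1) successively gives
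$$\mathbb E_{P_j}e^{t\sum_iX_i}\le\exp\Big(63t^2\cdot\frac{\varepsilon^2}{1024L}\Big)\le e^L.$$
By Markov's inequality, $\sum_iX_i>\varepsilon/2$ has probability at most $e^{L-2L}=\delta/2$. Hence $P_j(A)\le e^{\varepsilon/2}P'_{j+1}(A)+\delta/2$ for every event $A$.

*Averaging over the offset.* We have $w_j=e^{\varepsilon/2}w_{j+1}$ and $w_J\le e^{-\varepsilon J/2}\le\delta/2$. The unconditional laws therefore satisfy
$$P(A)\le w_J+\sum_{j<J}w_j\big(e^{\varepsilon/2}P'_{j+1}(A)+\delta/2\big)\le e^\varepsilon P'(A)+\delta.$$
Given a set $B$ of outputs, let $A$ consist of the sequences that are accurate for $S$ and lead, on $S$, to an output in $B$. Then $P(A)$ is the probability of $B$ on $S$. By stability, $P'(A)$ is at most the probability of $B$ on $S'$. ∎

## Appendix B. Omitted proofs from Section 3

Set
$$b=\lceil\ell/d\rceil,\qquad r=\frac{64}\varepsilon\sqrt{(\ell+7d)\ln(2/\delta)},\qquad M_0=2^b,\qquad M_i=2^{M_{i-1}}.$$
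Since $M_0\ge\mathrm{Tow}(\log^*b)$, we have $M_H\ge|\mathcal Y|$, and so $M_{H+2}\ge|\mathcal P(\mathcal Y)|$.

Define $\Delta_0=r$ and $\Delta_i=2\Delta_{i-1}+2+2ir$. Then
$$\Delta_i\le2^i\Big(r+\sum_{j\ge1}\frac{2+2jr}{2^j}\Big)=2^i(5r+2)\le6\cdot2^ir.\tag{B.1}$$

### B.1 One-dimensional algorithm

An *instance of size $M$* is a function $g(S,x)$, for $x\in\{0,\dots,M\}$, with the following properties:

- it is nondecreasing in $x$;
- $g(S,0)=-\infty$ and $g(S,M)=+\infty$;
- for $0<x<M$, it is finite and has sensitivity 1.

We often omit $S$. The *margin* of a pair $u<w$ is
$$m(u,w)=\min\{-g(u),g(w)\}.$$
It is finite and has sensitivity 1 unless $(u,w)=(0,M)$. A point $y\in[M]$ is *$\Delta$-good* if $m(y-1,y)\ge-\Delta$. Equivalently, $g(y-1)\le\Delta$ and $g(y)\ge-\Delta$.

**Algorithm 2 ($\mathrm{Search}_i$, for an instance $g$ of size $M_i$).**

If $i=0$, start from $(u,w)=(0,M_0)$ and repeat the following $b$ times. Query $g(x)$ at $x=(u+w)/2$ with tolerance $r$. Set $w=x$ if the answer is nonnegative, and $u=x$ otherwise. At the end, return $w$.

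If $i\ge1$, let $n=M_{i-1}$, so that $M_i=2^n$.

1. For $j\in[n]$, let $\mathcal D_j=\{(c2^j,(c+1)2^j):0\le c<2^{n-j}\}$. Let $m^*_j$ be the largest margin of a pair in $\mathcal D_j$.
2. Define $g'(0)=-\infty$ and $g'(j)=m^*_j-\Delta_{i-1}-2$ for $j\in[n]$. Let $j$ be the output of $\mathrm{Search}_{i-1}$ on $g'$.
3. Let $(u,w)$ be the leftmost pair of largest margin in $\mathcal D_j$, computed exactly on the dataset. Let $x=(u+w)/2$.
4. Query $m(y-1,y)$ with tolerance $ir$ for $y=u+1$, $y=x$ and $y=w$. Return the first $y$ with the largest answer.

Margins do not decrease when a pair is widened, and $m^*_n=+\infty$. A finite maximum of sensitivity-1 functions has sensitivity 1. Hence $g'$ is an instance of size $n$.

**Lemma B.1.** *The procedure $\mathrm{Search}_i$ is stable, and on accurate answers it returns a $\Delta_i$-good point. It asks $b$ queries of tolerance $r$, followed by three queries of each of the tolerances $r,2r,\dots,ir$.*

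*Proof.* The query count is immediate. We prove the other claims by induction on $i$.

For $i=0$, the queries and the output depend only on the answers, so the procedure is stable. Accurate answers maintain $g(u)\le r$ and $g(w)\ge-r$, and at the end $w=u+1$.

Let $i\ge1$, let the answers be accurate for $S$, and put $\Gamma=2\Delta_{i-1}+2$. By induction, the index $j$ satisfies $m^*_j\ge2$. If $j\ge2$, it also satisfies $m^*_{j-1}\le\Gamma$. In particular, $g(u)<0<g(w)$.

*Stability.* By induction, the recursive call on a neighbor $S'$ issues the same queries and returns the same $j$. The pair $(u,w)$ has margin at least $2$ on $S$, and hence at least $1$ on $S'$. Since $g$ is nondecreasing, at most one pair of $\mathcal D_j$ has positive margin on any dataset. Step 3 therefore selects the same pair on $S'$, and Step 4 is identical in the two runs.

*Accuracy.* We claim that one of $u+1,x,w$ is $\Gamma$-good. If $j=1$, then $x$ is $0$-good when $g(x)\ge0$, and $w$ is $0$-good otherwise. If $j\ge2$, both halves of $(u,w)$ have margin at most $\Gamma$, and there are three cases.

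- If $|g(x)|\le\Gamma$, then $x$ is $\Gamma$-good.
- If $g(x)>\Gamma$, then $m(u,x)\le\Gamma$ forces $g(u)\ge-\Gamma$. So $u+1$ is $\Gamma$-good.
- If $g(x)<-\Gamma$, then $m(x,w)\le\Gamma$ forces $g(w)\le\Gamma$. So $w$ is $\Gamma$-good.

Step 4 loses at most $2ir$ more, and $\Gamma+2ir=\Delta_i$. ∎

### B.2 High-dimensional algorithm

Write $M=M_{H+2}$ and $\Delta_*=\Delta_{H+2}$.

**Algorithm 3 (High-dimensional QCO).**

1. Set $A_0=\mathrm{CH}(\mathcal Y)$. Query $\mathrm{OPT}(S)=\max_{y\in A_0}Q(S,y)$ with tolerance $r$, and let $a$ be the answer. Set $t_i=a-r-i(2\Delta_*+1)$ for $0\le i\le d$.
2. For $i=1,\dots,d$:
   - For each $P\in\mathcal P(\mathcal Y)$ that meets $A_{i-1}$, take the least value of $y_i$ on $P\cap A_{i-1}$. List these values as $x_1\le\dots\le x_M$, repeating the largest if needed.
   - Define an instance of size $M$ by setting, for $0<j<M$,
$$g(S,j)=\max\{Q(S,y):y\in A_{i-1},\ y_i\le x_j\}-t_{i-1}+\Delta_*+1.$$
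   - Let $j$ be the output of $\mathrm{Search}_{H+2}$ on $g$. Set $A_i=\{y\in A_{i-1}:y_i=x_j\}$.
3. Return the unique point of $A_d$.

*Proof of Theorem 3.2.* Each listed value is attained on $A_{i-1}$. Hence every $A_i$ is nonempty, compact and convex, and every $g$ is a valid instance.

*Privacy.* The instance in round $i$ is determined by $a$ and the earlier outputs of Search. By Lemma B.1 and induction on the rounds, Algorithm 3 is stable. Its tolerances are fixed in advance, and each is at least $r\ge24\ln(2/\delta)/\varepsilon$. Their inverse squares sum to at most
$$\frac{1+d(b+3\pi^2/6)}{r^2}\le\frac{\ell+7d}{r^2}=\frac{\varepsilon^2}{4096\ln(2/\delta)}.$$
Answer the queries using Lemma A.2. The output is then $(\varepsilon,\delta)$-DP, and all answers are accurate.

*Utility.* We show by induction that $A_i$ contains a point of quality at least $t_i$. This holds for $i=0$, because $\mathrm{OPT}(S)-2r\le t_0\le\mathrm{OPT}(S)$.

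In round $i$, the set $P=\{y:Q(S,y)\ge t_{i-1}\}$ belongs to $\mathcal P(\mathcal Y)$ and meets $A_{i-1}$. Let $y^*$ minimize the $i$-th coordinate on $P\cap A_{i-1}$. Then $y^*_i=x_{j^*}$ for some $j^*\in[M]$.

The index $j$ returned by Search is $\Delta_*$-good. If $j^*\le j-1$, then $g(j-1)\ge\Delta_*+1$, a contradiction. Thus $y^*_i\ge x_j$.

There is also a point $y'\in A_{i-1}$ with $y'_i\le x_j$ and $Q(S,y')\ge t_i$. For $j<M$ this follows from $g(j)\ge-\Delta_*$, and for $j=M$ we can take $y'=y^*$. The segment from $y'$ to $y^*$ meets $A_i$. By quasi-concavity, all its points have quality at least $t_i$. This completes the induction.

By (B.1), the total error is at most $2r+d(2\Delta_*+1)\le51\cdot2^Hdr=O(2^HdR)$. ∎

**Remark B.2.** The same proof works when $A_0$ is any public nonempty compact convex subset of $\mathrm{CH}(\mathcal Y)$ whose points are determined by $k$ of their coordinates. We process only those coordinates and replace $d$ by $k$ throughout. The output then competes with the maximum over $A_0$.

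## Appendix C. Omitted proofs from Section 4

*Proof of Lemma 4.2.* For $t\le0$, the set of points of depth at least $t$ is $\mathrm{CH}(\mathcal Y)$. For $t>0$, it is $\bigcap_{D\subseteq S,\,|D|<t}\mathrm{CDI}_h(S\setminus D)$. So the depth is polyhedral.

Let $S^+$ be $S$ with one added record $x$. If deleting $D$ from $S$ excludes $y$, then so does deleting $D$ and $x$ from $S^+$. Conversely, for every $D^+\subseteq S^+$ there is a $D\subseteq S$ with $|D|\le|D^+|$ and $S\setminus D\subseteq S^+\setminus D^+$. Since $\mathrm{CDI}_h$ is monotone under inclusion,
$$\mathrm{depth}_h(S,y)\le\mathrm{depth}_h(S^+,y)\le\mathrm{depth}_h(S,y)+1.$$

Finally, let $j=\lfloor(|S|-h)/(k+1)\rfloor$. Any $k+1$ datasets in $N^\downarrow_j(S)$ share a subset $S'$ of size at least $h$, so their CDIs share the point $f(S')$. All these CDIs lie in one affine space of dimension at most $k$. By Helly's theorem, a finite family of convex sets in such a space has a common point if every $k+1$ of them do. This common point has depth at least $j+1$. ∎

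## Appendix D. Omitted proofs from Section 5

*Proof of Lemma 5.1.* Fix an ordering of $\mathcal Y$. For a vertex $v$ and a dataset $S'$, let $C_v(S')$ be the connected component of $v$ in the subgraph formed by the edges that are **absent** from $S'$. Let $f_v(S')$ be the first point of $\mathcal Y$ in $\bigcap_{w\in C_v(S')}K(w)$. If there is no such point, let $f_v(S')$ be the first point of $\mathcal Y$. Define $\mu_v$ to be the law of $\mathcal A(f_v,E)$.

If $S'\in N^\downarrow_\lambda(E)$, then $C_v(S')$ has at most $\lambda$ edges, so $f_v(S')\in K(v)$. Hence $K(v)$ contains the convex hull of $f_v(N^\downarrow_\lambda(E))$. If $K(v)$ is an affine subspace, it also contains the affine hull. This proves part 1.

Let $e=\{v,w\}$ be an edge. For every $S'\subseteq E\setminus\{e\}$ we have $C_v(S')=C_w(S')$, and so $f_v(S')=f_w(S')$. The evaluator queries only subsets of its input. Therefore the two middle terms of the sequence
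$$\mathcal A(f_v,E),\qquad\mathcal A(f_v,E\setminus\{e\}),\qquad\mathcal A(f_w,E\setminus\{e\}),\qquad\mathcal A(f_w,E)$$
have the same law. Each outer pair runs one function on two neighboring datasets, so it satisfies the privacy inequality. Applying that inequality $2T$ times along a path of length $T$ gives
$$\mu_v(B)\le e^{2\varepsilon T}\mu_w(B)+\delta\,\frac{e^{2\varepsilon T}-1}{e^\varepsilon-1}.$$
This implies part 2. ∎

*Proof of Lemma 5.2.* For $z\in V$ and $j\in[d+1]$, let $Z_j(z)=\mathrm{span}(z_{j+1},\dots,z_{d+1})$. This subspace has codimension $j$. For a subspace $W$, define
$$\Phi_z(W)=\sum_{j=1}^d\Big(\dim\big(W+Z_j(z)\big)-\dim Z_j(z)\Big).$$
The $j$-th term is the dimension of the image of $W$ in $\mathbb R^{d+1}/Z_j(z)$. It follows that:

- $\Phi_z(W+W')\le\Phi_z(W)+\Phi_z(W')$;
- $\Phi_z(\mathrm{span}(z_{d+1}))=0$;
- $\Phi_z(\mathbb R^{d+1})=\sum_{j=1}^dj=\binom{d+1}2$.

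Suppose that $z$ and $z'$ lie on a common $i$-line. If $j>i$, the definition of $Z_j$ does not involve $z_{i+1}$. If $j<i$, its generators include both $z_i$ and $z_{i+1}$. Thus $Z_j(z)=Z_j(z')$ for all $j\ne i$.

Both $Z_i(z)$ and $Z_i(z')$ arise from the common subspace $Z_{i+1}$ by adding one vector. So $\dim(W+Z_i(z))$ and $\dim(W+Z_i(z'))$ each exceed $\dim(W+Z_{i+1})$ by $0$ or $1$. Hence $|\Phi_z(W)-\Phi_{z'}(W)|\le1$ for every $W$.

Choose a rooted spanning tree of $C$. Let $n_z$ be the number of vertices in the subtree rooted at $z$, and let $W_z$ be the span of the last basis vectors of these vertices. By induction from the leaves,
$$\Phi_z(W_z)\le\sum_{z'\text{ child of }z}\Phi_z(W_{z'})\le\sum_{z'\text{ child of }z}\big(\Phi_{z'}(W_{z'})+1\big)\le n_z-1.$$
At the root, this is less than $\binom{d+1}2$. So the span of all the last vectors is not $\mathbb R^{d+1}$. ∎

*Proof of Theorem 2.3.* Set $T=\lfloor\ell/(4\varepsilon)\rfloor$ and $p=\lfloor\delta^{-2}\rfloor$. Since $\delta\le(\varepsilon/8d)^2$, we have $\ell>4$. Hence $T\ge1$ and $T\ge\ell/(8\varepsilon)$. We also have $e^{2\varepsilon T}\le\delta^{-1/2}$ and $p\ge8d^2\delta^{-1/2}$. Therefore
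$$e^{2\varepsilon T}\cdot\frac\delta\varepsilon\le\frac1{8d},\qquad e^{2\varepsilon T}\cdot\frac dp\le\frac1{8d}.\tag{D.1}$$
It suffices to rule out $\lambda\le T\binom{d+1}2$.

*The domain.* Let $\mathcal W$ be the family of proper subspaces of $\mathbb R^{d+1}$ that are spanned by nonempty subsets of $\{z_{d+1}:z\in V\}$. There are $p^{d^2}$ such vectors, and each member of $\mathcal W$ is spanned by a $d$-tuple of them. Thus $|\mathcal W|\le p^{d^3}$.

Choose a vector $\omega$ outside the union of these finitely many subspaces. Identify $\mathbb R^d$ affinely with the hyperplane $\Pi=\{y\in\mathbb R^{d+1}:\langle\omega,y\rangle=1\}$. For each $W\in\mathcal W$, there is a point $y_W\in W^\perp\cap\Pi$, because $\omega\notin W$. Let $\mathcal Y=\{y_W:W\in\mathcal W\}$. Then $|\mathcal Y|\le\delta^{-2d^3}$.

*The graph.* Start with the vertex set $V$. For every $i\in[d]$ and every $i$-line, add a new vertex, called its hub. Join the hub to each member of the line by a new path of length $T$, called a spoke. Identify the edges with distinct elements of $\mathcal U$. Put
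$$K(z)=\{y\in\Pi:\langle z_{d+1},y\rangle=0\}\qquad\text{for }z\in V,$$
and put $K(v)=\Pi$ for all other vertices.

Consider a connected subgraph with at most $T\binom{d+1}2$ edges, and let $C$ be its set of vertices in $V$. If $C$ is empty, every point of $\mathcal Y$ is a common point of its sets. Otherwise $C$ is connected under adjacency, because consecutive visits to $V$ along a simple path are separated by a single hub.

If $|C|\ge2$, then each member of $C$ is the end of a spoke that lies entirely in the subgraph. These spokes are edge-disjoint, so $|C|\le\binom{d+1}2$. The same bound is trivial when $|C|=1$. By Lemma 5.2, the span $W$ of $\{z_{d+1}:z\in C\}$ belongs to $\mathcal W$, and $y_W$ is a common point.

So if an evaluator has $\lambda\le T\binom{d+1}2$, Lemma 5.1 applies and yields distributions $\mu_v$.

*There are few lines.* Order an $i$-line by the multiple of $z_i$ added to $z_{i+1}$. At its first member $z$, replacing $z_{i+1}$ by $z_{i+1}-z_i$ leaves $V$. The first $i$ coordinates of $z_i$ lie in $[p^{\,i-1}]$, so this forces $c_{i+1,j}\le p^{\,i-1}$ for some $j\le i$. At most an $i/p$ fraction of $V$ has this property. Hence there are at most $(d/p)|V|$ different $i$-lines.

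*Packing.* For $z\in V$ and $i\in[d]$, let
$$B_i(z)=\{y\in\Pi:\langle z_i,y\rangle\ne0,\ \langle z_{i+1},y\rangle=0\}.$$
Every $y\in K(z)$ is nonzero, and $z$ is a basis. So there is a largest index $i$ with $\langle z_i,y\rangle\ne0$, and this index is at most $d$. Hence $K(z)\subseteq\bigcup_{i\in[d]}B_i(z)$.

As $z$ ranges over one $i$-line $\Lambda$, the sets $B_i(z)$ are pairwise disjoint. Indeed, if $\langle z_i,y\rangle\ne0$, then at most one $\sigma$ satisfies $\langle z_{i+1}+\sigma z_i,y\rangle=0$. Comparing each $\mu_z$ with the distribution at the hub of $\Lambda$ gives
$$\sum_{z\in\Lambda}\mu_z(B_i(z))\le e^{2\varepsilon T}\big(1+|\Lambda|\,\delta/\varepsilon\big).$$
Sum over all $i$-lines and all $i\in[d]$. By (D.1),
$$1-\beta\le\frac1{|V|}\sum_{z\in V}\mu_z(K(z))\le d\,e^{2\varepsilon T}\Big(\frac dp+\frac\delta\varepsilon\Big)\le\frac14 .$$
This contradicts $\beta<3/4$. ∎

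## Appendix E. Omitted proofs from Section 6

*Proof of Theorem 6.1.* The algorithm has at most three stages, each run with parameters $(\varepsilon/3,\delta/3)$. Privacy will follow by adaptive composition.

*Stage 1: the cutoff.* Choose $h$ as in Algorithm 1, with a value of $\kappa$ specified below. Then $\kappa\le|S|-h\le\lambda$ for some $\lambda=\kappa+O(\ell/\varepsilon)$. If $h\le0$, return $f(\emptyset)$. Otherwise, the later stages use only $\mathrm{depth}_h(S,\cdot)$, so all oracle calls are permitted.

*Stage 2: a stable affine subspace.* For $j\ge1$, let $F_j(S)$ be the affine hull of the points of depth at least $j$, with $\dim\emptyset=-1$. These subspaces decrease with $j$. For neighbors $S,S'$ they satisfy $F_{j+1}(S)\subseteq F_j(S')$. Hence, for $0\le i\le k+1$, the query
$$q_i(S)=|\{j\ge1:\dim F_j(S)\ge i\}|$$
has sensitivity 1. Moreover, $\dim F_j(S)\ge i$ exactly when $j\le q_i(S)$.

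We ask $2+\lceil\log_2(k+1)\rceil$ queries, padding with constant queries if needed. Lemma A.2 allows a common tolerance $r=O((\ell+\log k)/\varepsilon)$. Let $c=2r+3$, and write $a_i$ for the answer to $q_i$.

First ask $q_0$ and $q_{k+1}$. If $a_0-a_{k+1}<(k+1)c$, abort and return a fixed point of $\mathcal Y$. Otherwise, bisect from $(u,w)=(0,k+1)$ while maintaining $a_u-a_w\ge(w-u)c$. One of the two halves always retains this inequality. The search ends at an index $i\le k$ with $a_i-a_{i+1}\ge c$. Release $F=F_j(S)$, where $j=\lfloor a_i-r\rfloor-1$.

For accurate answers,
$$j+1\le q_i(S),\qquad j-1>a_i-r-3\ge a_{i+1}+r\ge q_{i+1}(S)\ge0.$$
So $F_{j-1}(S)$ and $F_{j+1}(S)$ both have dimension $i$, and they coincide. For a neighbor $S'$, the subspace $F_j(S')$ lies between them and therefore equals $F$. The procedure is thus stable. By Lemma A.2 it is private, whether or not the promise holds.

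Now assume the promise. Then $q_{k+1}(S)=0$, and $q_0(S)>\kappa/(k+1)$ by Lemma 4.2. Hence the procedure does not abort if
$$\kappa\ge(k+1)\big((k+1)c+2r\big).$$
For part 1, take the least such integer $\kappa$, which is $O(k^2r)$, and return the point of $F$ closest to the origin. It lies in $F_1(S)\subseteq\mathrm{aff}(f(N^\downarrow_\lambda(S)))$.

*Stage 3: optimization within $F$.* The subspace $F$ has dimension at most $k$, so its points are determined by $k$ of their coordinates. It also contains every point of maximum depth, because $j\le q_0(S)$.

For part 2, apply Remark B.2 to $\mathrm{depth}_h$ with $A_0=F\cap\mathrm{CH}(\mathcal Y)$, and let $\Delta$ be the resulting error bound. Enlarge $\kappa$ so that also $\kappa\ge(k+1)\Delta$. Under the promise, the output has positive depth, so it lies in $\mathrm{CH}(f(N^\downarrow_\lambda(S)))$. Since $\log k=O(\sqrt{k\ell})$, both requirements on $\kappa$ are within the claimed bound. ∎
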